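# The price of making an approximation algorithm relaxation-based

Claude

*Autonomous unpublished manuscript*

**Abstract:** Online prediction by metarounding needs an approximation algorithm that is based on a solvable convex relaxation. We ask what it costs to turn an arbitrary $(1+\epsilon)$-approximation algorithm, given as a black box, into one of this kind. For decision sets in dimension $n$ with polynomially bounded integer entries, the optimal ratio is $\exp(\tilde\Theta(\min\{\epsilon n,\sqrt n\}))$ when $\epsilon\ge 1/n$, and it is $1+o(1)$ when $\epsilon=o(1/(n\log n))$. In particular, every 0/1 minimization problem with any finite-ratio approximation algorithm has an efficiently solvable convex relaxation with integrality gap $e^{O(\sqrt n)}$. No black-box method improves this exponent by more than a factor $O(\sqrt{\log n})$.

## 1. Introduction

In combinatorial online prediction, a player repeatedly selects a path, a set cover or a similar object $c$ from a decision set $C\subset\mathbb R^n_+$, and pays $c^\top s$ for an adversarial loss vector $s\in\mathbb R^n_+$. Generic algorithms for this game are built from an offline algorithm, under one of two assumptions.

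1. (Arbitrary approximation) Given $s$, we can find $c\in C$ with $c^\top s\le\alpha\min_{c^*\in C}c^{*\top}s$.
2. (Relaxation-based approximation) There is a convex set $P\supset C$ over which we can optimize, and given $s$, we can find $c\in C$ with $c^\top s\le\beta\min_{x\in P}x^\top s$.

Kakade et al. [12], Garber [8] and Hazan et al. [11] use the first assumption. Fujita et al. [7] and Mitsuboshi et al. [14] use the second. So do Nagaura, Hatano and Takimoto [15], who obtain from it a bandit algorithm whose time per trial is independent of the horizon. They note that their assumption is the stronger one.

In this paper, we ask how much stronger it is. Suppose that we are handed an $\alpha$-approximation algorithm and may design any relaxation, provided that we can solve it accurately with polynomially many calls to that algorithm. What is the best ratio $\beta$?

For $\alpha=1$, we take $P=\mathrm{conv}(C)$ and lose nothing. For $\alpha>1$, we construct an explicit relaxation by smoothing the oracle's value and then repairing its concavity. We also prove that the construction is optimal, up to logarithmic factors in $\ln\beta$. The loss appears near $\alpha=1+1/n$ and stops growing near $\alpha=1+1/\sqrt n$. Beyond that point, an approximation algorithm is essentially worth no more than a feasibility test. Table 1 lists the bounds.

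**Table 1** Bounds on $\ln\beta$ for $\alpha=1+\epsilon$, with polynomially many calls and polynomially bounded entries. Additive constants are omitted from the lower bounds.

| | upper bound | lower bound | lower bound for 0/1 sets |
|---|---|---|---|
| $\epsilon=o(1/(n\log n))$ | $o(1)$ | $0$ | $0$ |
| $1/n\le\epsilon\le1/\sqrt n$ | $O(\epsilon n\log n)$ | $\Omega(\epsilon n/\log n)$ | $\Omega(\sqrt{\epsilon n/\log n})$ |
| $1/\sqrt n\le\epsilon\le1$ | $O(\sqrt n)$ | $\Omega(\sqrt n/\log n)$ | $\Omega(\sqrt{\epsilon n/\log n})$ |
| any fixed $\epsilon>0$ | $O(\sqrt n)$ | $\Omega(\sqrt{n/\log n})$ | $\Omega(\sqrt{n/\log n})$ |

### Other related work

Grötschel, Lovász and Schrijver [10] showed that optimization and separation are equivalent. Carr and Vempala [2] introduced metarounding, which works with an approximation algorithm but takes the relaxation as given. Lower bounds on extended formulations, such as [3], limit relaxations of small size. Our lower bound places no restriction on the size or shape of $P$.

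The closest work is in mechanism design, where relaxation-based algorithms yield truthful mechanisms [13]. Dughmi and Roughgarden [5] use random perturbations to turn an FPTAS for a packing problem into an exact optimizer over a range of distributions. Theorem 4.1(ii) is in the same spirit. Chawla et al. [4] and Gergatsouli et al. [9] prove that black-box reductions to incentive compatible mechanisms lose polynomial factors. We borrow their idea of two overlapping random structures, each invisible from the other. The new point in our lower bound is a self-reproducing chain of such structures, along which the losses multiply.

Random smoothing [16] and convexification by adding a strongly curved term (see, e.g., [1]) are standard. The difficulty here is that the ratios between coordinates of $s$ are unbounded, while the correction must change the value by a bounded factor.

## 2. Preliminaries

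### 2.1 Notations

Let $[n]=\{1,\dots,n\}$, and let $\|\cdot\|$ be the Euclidean norm. The product $s\circ v$ and the exponential $e^v$ are coordinatewise. The derivative in direction $v$ is $\partial_v$. For $X\subset[n]$, we write $\bar X=[n]\setminus X$ and $c(X)=\sum_{i\in X}c_i$. We put
$$\mathrm{opt}(s)=\min_{c\in C}c^\top s,\qquad \mathrm{val}_P(s)=\inf_{x\in P}x^\top s .$$
Running times count oracle calls and real operations, including $\exp$, $\ln$ and uniform sampling. We do not optimize constants.

### 2.2 Definitions

**Definition 2.1** (Instance). *An $(n,D,\alpha)$-instance is a nonempty set $C\subset\{0,\dots,D\}^n$ together with a map $A:\mathbb R^n_+\to C$ such that $A(s)^\top s\le\alpha\,\mathrm{opt}(s)$ for all $s$.*

**Definition 2.2** (Conversion). *A conversion with ratio $\beta\ge1$ and precision $\rho\ge 1$ is a randomized procedure that accesses an instance only by calling $A$, and has the following property. For every instance there is a convex set $P$ with $C\subset P\subset\mathbb R^n_+$ such that, for each input $s\in\mathbb R^n_+$, with probability at least $1-1/n$ the procedure outputs $x\in P$ and $c\in C$ with*
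$$x^\top s\le\rho\,\mathrm{val}_P(s),\qquad c^\top s\le\beta\,\mathrm{val}_P(s).$$
*The set $P$ may depend on $C$, on $A$ and on the procedure's random string, but not on $s$.*

Preprocessing is covered, because it can be repeated with the same random string. For example, a procedure that writes down a polytope with polynomially many constraints, as assumed in [15], and rounds its optimum is a conversion with $\rho=1$. If $\rho\ge\alpha$, then $P=\mathrm{conv}(C)$ is a trivial solution. The question is whether some relaxation can be solved more accurately than the original problem.

**Definition 2.3** (Bottleneck value). *Let $b(s)=\min_{c\in C}\max_{i:c_i>0}s_i$, where an empty maximum is $0$, and let $\Omega=\{s\in\mathbb R^n_+:b(s)>0\}$.*

We have $b\le\mathrm{opt}\le nDb$. Also, $b(s)\le t$ holds exactly when $A$ returns a decision of cost zero on the indicator vector of $\{i:s_i>t\}$. Hence $n+1$ calls give $b(s)$ and a decision attaining it, whatever $\alpha$ is.

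## 3. Algorithm

The algorithm starts from a computable, positively homogeneous function $\phi$ on $\Omega$. There are two modes.

**Mode I** (any $\alpha$). Let $\phi=b$, $R=1$, $\sigma=7\sqrt n$ and $\theta=1/2$.

**Mode II** ($\alpha=1+\epsilon$ with $0<\epsilon\le1$). Let $\tilde s_i$ be the smallest positive multiple of $\epsilon/(nD)$ that is at least $\min\{s_i/b(s),nD\}$. Let $\phi(s)=b(s)\,A(\tilde s)^\top\tilde s$, which is measurable because $\tilde s$ takes finitely many values. Put
$$R=\frac{4nD}{\epsilon},\quad \xi=\epsilon n\ln R,\quad \sigma=1000(\xi^{1/3}+\xi),\quad \theta=400\,\epsilon n\,(\sigma^{-2}+\sigma^{-1}).$$
Here $\theta\le1/2$, since $\sigma\ge10^3\epsilon n$ and $\sigma^2\ge10^6\epsilon n$.

In both modes, let $z$ have independent coordinates with density $f(t)=\frac{35}{32}(1-t^2)^3$ on $[-1,1]$. This is the law of the median of seven uniform samples. Let $S=f'/f$, and put
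$$\eta=\frac{e^{-3\sigma}}{4R^2},\qquad \mu(r)=\frac{\eta+r}{1+\eta r},\qquad u(s)=\exp\mathbb E\big[\ln\phi(s\circ e^{\sigma z})\big].$$
The relaxation is defined by
$$g(s)=\eta^\theta e^{-2\sigma}\,u(s)\prod_{i\in[n]}\mu\!\left(\frac{s_i}{u(s)}\right)^{\theta/n},\qquad P=\{x\in\mathbb R^n_+:x^\top s\ge g(s)\ \ \forall s\in\Omega\}.\tag{1}$$

The function $\mu$ is increasing and concave on $\mathbb R_+$, with values in $[\eta,1/\eta]$. Writing $r_i=s_i/u(s)$, we put
$$\mathcal E_i=\frac{r_i\mu'(r_i)}{\mu(r_i)}=\frac{r_i}{\eta+r_i}-\frac{\eta r_i}{1+\eta r_i}\in[0,1],\qquad \chi=1-\frac\theta n\sum_i\mathcal E_i\in[\tfrac12,1].$$
With $\pi_i=s_i\,\partial\ln u/\partial s_i$, the chain rule gives
$$p_i:=s_i\frac{\partial\ln g}{\partial s_i}=\chi\pi_i+\frac\theta n\mathcal E_i.\tag{2}$$
We will see that $\nabla g(s)$ is an optimal point of $P$ for $s$. Algorithm 1 estimates it and rounds it upward.

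---

**Algorithm 1** Solving and rounding the relaxation

1. Input: $s\in\mathbb R^n_+$ and $0<\delta\le1$. Set $\delta'=\delta/(20n)$.
2. Compute $b(s)$ and a decision $c$ attaining it. If $b(s)=0$, output $x=c$ and $c$, and stop.
3. Let $Y=\ln\big(\phi(s\circ e^{\sigma z})/b(s)\big)$. By sampling $z$, estimate $\ln u(s)=\ln b(s)+\mathbb E[Y]$ and each $\pi_i=-\mathbb E[S(z_i)Y]/\sigma$ within $\delta'$.
4. Substitute the estimates into (1) and (2) to obtain $\hat g$ and $\hat p_i$.
5. Set $x_i=e^{\delta'}\hat g\,(\hat p_i+4\delta')/s_i$ if $s_i>0$, and $x_i=1/\eta$ otherwise.
6. In Mode II, replace $c$ by $A(s)$. Output $x$ and $c$.

---

If $0\in C$, the algorithm always stops in step 2. So we assume $0\notin C$, and then $\Omega$ contains all positive vectors. The first lemma shows that $u$ ignores coordinates far from its own value.

**Lemma 3.1.** *(i) We have $b\le\phi\le Rb$. In Mode II, $\mathrm{opt}\le\phi\le e^{2\epsilon}\mathrm{opt}$.*

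*(ii) Near each $s\in\Omega$, $u$ is a $C^2$ function of only the coordinates in a set $W$, where $s_i>0$ and $\mathcal E_i\ge1/2$ for all $i\in W$.*

*Proof.* (i) Mode I is trivial. In Mode II, $1\le\mathrm{opt}(s/b(s))\le nD$. Truncation at $nD$ therefore does not change the optimum, and rounding adds at most $\epsilon$ to it. Thus $\mathrm{opt}\le\phi\le(1+\epsilon)^2\mathrm{opt}\le4nDb$.

(ii) Suppose that we change some coordinates of a vector $w$, each of which either stays above $Rb(w)$ or stays below $b(w)/R$. The sets $\{i:w_i\le t\}$ and $\{i:w_i<t\}$ for $t=b(w)$ are unchanged. Hence $b$ is unchanged, and so is $\phi$.

Let $W=\{i:e^{-2\sigma}/R\le s_i/b(s)\le e^{2\sigma}R\}$. The function $b$ is continuous, and the noise changes $b$ and each coordinate by a factor of at most $e^\sigma$. So two vectors near $s$ that agree on $W$ give the same value of $\phi(\,\cdot\circ e^{\sigma z})$ for every $z$. Smoothness now follows from Proposition 1 in the appendix.

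By (i), $e^{-\sigma}b\le u\le e^\sigma Rb$. Hence $4\eta\le r_i\le1/(4\eta)$ for $i\in W$, and $\mathcal E_i\ge4/5-1/5$. □

Below, primes on $u$, $g$ and $r_i$ denote derivatives at $t=0$ along the line $s\circ(\mathbf 1+tv)$, where $s$ is positive.

**Lemma 3.2.** *For every $v\in\mathbb R^n$, we have $(\ln u)''\le\frac{\theta}{8n}\sum_{i\in W}v_i^2$.*

*Proof.* By Lemma 3.1 we may assume that $v$ vanishes outside $W$. With $G(y)=\ln u(e^y)$ and $s=e^y$,
$$(\ln u)''=\partial_v^2G-\partial_{v\circ v}G .$$

In Mode I, $\ln b(e^y)=\min_c\max_{i:c_i>0}y_i$ is Lipschitz, and near almost every point it equals one coordinate $y_{i^*}$. Hence $\partial_vG=\mathbb E[v_{i^*}]$, where $i^*$ is evaluated at $y+\sigma z$. Applying Proposition 1 to the function $v_{i^*}$, and then the Cauchy–Schwarz inequality, we get
$$(\ln u)''\le\frac{\sqrt{10.5}\,\|v\|}{\sigma}\sqrt{\mathbb E[v_{i^*}^2]}-\mathbb E[v_{i^*}^2]\le\frac{10.5\|v\|^2}{4\sigma^2}\le\frac{\|v\|^2}{16n}.$$

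In Mode II, write $\ln\phi=\ln\mathrm{opt}+\Psi$ with $0\le\Psi\le2\epsilon$. The function $\mathbb E[\ln\mathrm{opt}(s\circ e^{\sigma z})]$ is concave in $s$, so its contribution is nonpositive. By Proposition 1, the contribution of $\Psi$ is at most
$$\frac{42\epsilon\|v\|^2}{\sigma^2}+\frac{2\epsilon\sqrt{10.5}\,\|v\circ v\|}{\sigma}\le42\epsilon(\sigma^{-2}+\sigma^{-1})\|v\|^2\le\frac{\theta\|v\|^2}{8n}.\qquad\square$$

**Lemma 3.3.** *For every $s\in\Omega$, we have $\nabla g(s)\in P$ and $\nabla g(s)^\top s=g(s)=\mathrm{val}_P(s)$.*

*Proof.* We first show that $g''\le0$ for positive $s$ and every $v$. Homogeneity gives $\nabla^2g(s)s=0$, so subtracting a multiple of $\mathbf 1$ from $v$ does not change $g''$. We may thus assume $u'=0$. Then $r_i'=r_iv_i$ and $r_i''=-r_i(\ln u)''$. Since $\mu$ is concave,
$$(\ln g)''\le\chi(\ln u)''-\frac\theta n\sum_i\mathcal E_i^2v_i^2 .$$
Also,
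$$\big((\ln g)'\big)^2=\Big(\frac\theta n\sum_i\mathcal E_iv_i\Big)^2\le\frac{\theta^2}n\sum_i\mathcal E_i^2v_i^2 .$$
Adding the two and using Lemmas 3.1 and 3.2 with $\theta\le 1/2$,
$$\frac{g''}{g}\le\frac{\theta}{8n}\sum_{i\in W}v_i^2-\frac{\theta(1-\theta)}{4n}\sum_{i\in W}v_i^2\le0 .$$

Concavity and homogeneity give $\nabla g(s)^\top s'\ge g(s')$ for all positive $s,s'$, with equality at $s'=s$. This extends to $\Omega$ by continuity. Since $g>0$, it also gives $\nabla g(s)\ge0$. □

## 4. Main Results

### 4.1 Upper bound

**Theorem 4.1.** *For every $0<\delta\le1$, Algorithm 1 is a conversion with precision $1+\delta$. Its relaxation depends neither on $\delta$ nor on the random string.*

*(i) For any $\alpha$, Mode I runs in time $\mathrm{poly}(n,1/\delta)$ and has ratio $\beta=4nD\,e^{42\sqrt n}$.*

*(ii) For $\alpha=1+\epsilon$ with $0<\epsilon\le 1$, Mode II runs in time $\mathrm{poly}(n,\log D,1/\epsilon,1/\delta)$ and has*
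$$\ln\beta=O(\xi^{1/3}+\xi),\qquad\xi=\epsilon n\ln(4nD/\epsilon).$$

*Proof.* In both modes $\phi\le e^\sigma\mathrm{opt}$, so $g\le e^{-2\sigma}u\le\mathrm{opt}$. Hence $C\subset P$, and the output in step 2 is correct. From now on let $s\in\Omega$.

*Ratio.* By (1), $g\ge\eta^{2\theta}e^{-2\sigma}u$. In Mode I, $u\ge e^{-\sigma}b$ and $c^\top s\le nDb(s)$, which gives the ratio $nDe^{3\sigma}/\eta=4nDe^{6\sigma}$.

In Mode II, $u\ge e^{-\sigma}\mathrm{opt}$, which gives the ratio $(1+\epsilon)e^{3\sigma}\eta^{-2\theta}$. Its logarithm is $O(\sigma+\theta\ln R)$, and $\theta\ln R\le\xi^{1/3}+\xi^{2/3}\le\sigma$.

*Precision.* The formula for $\pi_i$ in step 3 follows from Proposition 1. Since $|Y|\le\sigma+\ln R$, the sampled variables have polynomially bounded variance. By Chebyshev's inequality, polynomially many samples make all estimates accurate with probability at least $1-1/n$.

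For fixed $s$, the quantities $\ln g$, $\mathcal E_i$ and $\chi$ are 1-Lipschitz functions of $\ln u$. By Lemma 3.3, $p$ is a probability vector, so (2) gives $|\pi_i|\le2$. Therefore $|\ln\hat g-\ln g|\le\delta'$ and $|\hat p_i-p_i|\le4\delta'$. If $s_i=0$, then $i\notin W$, and differentiating (1) gives $\partial g/\partial s_i\le g/(\eta u)\le1/\eta$.

It follows that $x\ge\nabla g(s)$, so $x\in P$. Finally,
$$x^\top s\le e^{2\delta'}(1+8n\delta')\,g(s)\le(1+\delta)\,\mathrm{val}_P(s).\qquad\square$$

### 4.2 Lower bound

**Theorem 4.2.** *There is an absolute constant $c_0>0$ with the following property. Let $0<\epsilon\le1$, $\alpha\ge1+\epsilon$ and $q\ge n\ge3$. Consider any conversion for $(n,D,\alpha)$-instances that makes at most $q$ calls and has precision $\rho\le1+\epsilon/24$.*

*(i) Even for $D=1$, its ratio satisfies*
$$\ln\beta\ge c_0\sqrt{\epsilon n/\ln q}-1.$$

*(ii) If $D\ge2\lceil1/\epsilon\rceil$, then*
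$$\ln\beta\ge c_0\min\big\{\epsilon n/\ln q,\ \sqrt{n/\ln q}\big\}-1.$$

We construct random inputs $s_0,\dots,s_m$ and oracles $A_0,\dots,A_m$. In this subsection, the subscript $t$ denotes time. Runs $t$ and $t+1$ of the conversion will both be consistent with one instance, and hence with one relaxation. The inputs shrink in expectation, so the relaxed values must shrink too. The true optima shrink far more slowly.

**Parameters.** For (i), let $\gamma=\epsilon/2$ and $J=0$. For (ii), let $\gamma=1/2$ and $J=\lceil1/\epsilon\rceil$. With $L=\ln q$ and $a=10^{14}$, put
$$\kappa=\frac an\Big(\sqrt{\gamma nL}+(J+1)L\Big),\qquad r=\Big\lfloor\frac1{24\kappa}\Big\rfloor,\qquad \Lambda=\Big\lceil\frac{40\gamma}{\kappa}\Big\rceil,\qquad \ell_0=\Big\lceil\frac{\Lambda}{10^4}\Big\rceil,$$
$$d=\lfloor\kappa n/50\rfloor,\qquad\tau=\lceil3n/4\rceil,\qquad k_0=\lceil10^{-6}n\rceil .$$
We will prove that
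$$\ln\beta\ge\frac{\gamma}{200\kappa}-6\tag{3}$$
whenever $\gamma/\kappa$ exceeds a large absolute constant. Together with $\beta\ge1$, this implies both parts. In particular, we may assume that $n$ is large and $\kappa$ is small.

There are $r$ phases. Each consists of one *moving* step, with $(\gamma_t,\kappa_t)=(\gamma,\kappa)$, followed by $J$ *resting* steps, with $(\gamma_t,\kappa_t)=(0,aL/n)$. Step $t$ leads from time $t$ to time $t+1$. The number of steps is $m=r(J+1)\le n/100$, and $\sum_t\kappa_t\le1/12$. Define
$$\Delta_t=\kappa_tk_0,\qquad k_{t+1}=\lfloor(1-\kappa_t)k_t-4\Delta_t\rfloor .$$
Since $\Delta_t\ge1$, we have $k_{t+1}\ge k_t-6\Delta_t$. Hence $k_t\ge k_0/2\ge d$ for all $t$.

Each time also has a *discount* $\lambda_t$. In case (i), $\lambda_t=1$ always. In case (ii), the discount is $1$ at the start of each phase, drops to $1/2$ in the moving step, and rises by $1/(2J)$ in each resting step. Let
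$$\psi_t(y)=\max\{0,\ \lambda_ty,\ y-(1-\lambda_t)d\}.$$
For an integer $y\ge0$, this is the weight of $y$ unit entries after $\min\{y,d\}$ of them are lowered to $\lambda_t$.

**Inputs.** The coordinates follow independent Markov chains on the states $0$ (*dead*), $1,\dots,\Lambda$ (*active*) and $\infty$ (*waiting*). Initially, each active state has probability $w_0=1/(10\Lambda)$ and the waiting state has probability $1/10$. Put $w_{t+1}=(1-\kappa_t)w_t$. Step $t$ acts as follows.

- An active coordinate is *killed*, and becomes dead, with probability $\kappa_t$. If it is not killed, it moves down one state with probability $\gamma_t$, and otherwise *stays*.
- A waiting coordinate enters state $\Lambda$ at the rate that gives this transition unconditional probability $\gamma_tw_{t+1}$. This is possible since $r\gamma w_0\le1/10$.
- A dead coordinate remains dead.

By induction, each active state has probability $w_t$ at time $t$, and $0.09\le\Lambda w_t\le0.1$.

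Let $\omega_t$ be the vector of states at time $t$, and let $H_t$ and $N_t$ be its sets of active and dead coordinates. The input $s_t$ gives loss $0$ to a dead coordinate, $2^\ell$ to one in active state $\ell$, and $2^{\Lambda+m-t}$ to a waiting one. Then, coordinatewise,
$$\mathbb E[s_{t+1}\mid\omega_0,\dots,\omega_t]\le(1-\gamma_t/2)\,s_t.\tag{4}$$

We call the history of the chains *good* if all of the following hold.

- For all $t$, $|N_t|\ge\tau$ and $|H_t|\ge k_0$.
- At least $k_0$ coordinates start in states $1,\dots,\ell_0$.
- In each step, at most $d/2$ coordinates enter from $\infty$, and at most $d/2$ move down from state $1$.

**Oracles.** Given a query $s$, sort the coordinates by increasing loss, breaking ties by index. The initial segments of this order are the *prefixes* of $s$. The answer $A_t(s)$ is built in two stages.

1. Give value $1$ to the first $k_t-d$ coordinates of $H_t$, value $\lambda_t$ to the next $d$ coordinates of $H_t$, and value $0$ to all others.
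2. Go through all coordinates in order, raising each to $1$, and stop as soon as the total is $\tau$. The last one may be raised only partly.

The *core* of the answer consists of the $k_t$ coordinates selected in stage 1 and all coordinates with final value $1$. If $|H_t|<k_t$, let $A_t$ always return $\mathbf 1$, with core $[n]$.

In case (i), the answers are 0/1 vectors. In case (ii), they lie in $\{0,\dots,D\}^n$ after multiplication by $2J$. We suppress this common factor from all decisions and relaxed solutions.

**Typical queries.** Fix a step $t$. Let $I$ be the set of active coordinates that stay, let $E$ be the set of those killed, and put $p=1-\gamma_t\ge1/2$. A set $X$ is *old-typical* if
$$\big||X\cap I|-(1-\kappa_t)p|X\cap H_t|\big|\le\Delta_t,\qquad|X\cap E|\le\kappa_t|X\cap H_t|+\Delta_t.$$
It is *new-typical* if
$$\big||X\cap I|-p|X\cap H_{t+1}|\big|\le\Delta_t,\qquad|X\cap E|\ge0.09\,\kappa_t|X\cap N_{t+1}|-\Delta_t.$$
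A query $s$ is old-typical if all its prefixes and the core of $A_t(s)$ are old-typical. It is new-typical if all its prefixes and the core of $A_{t+1}(s)$ are new-typical.

**Lemma 4.3.** *For a good history and each step $t$, there is an $(n,D,1+\epsilon)$-instance, determined by the history, whose oracle agrees with $A_t$ on old-typical queries and with $A_{t+1}$ on new-typical queries.*

*Proof.* Write $\Delta=\Delta_t$, and note that $\Delta\le2\cdot10^{-6}\kappa_tn$. A set of size at least $\tau-1$ contains at least $n/2-1$ dead coordinates. Therefore
$$|X\cap E|\ge0.04\,\kappa_tn\quad\text{for every new-typical $X$ with }|X|\ge\tau-1.\tag{5}$$

*The two prescriptions agree.* Let $s$ be typical in both senses, and let $X$ be its prefix of size $\tau$. By (5) and old-typicality, $|X\cap H_t|\ge0.04n-k_0\ge k_t$. Comparing the two estimates of $|X\cap I|$ then gives
$$|X\cap H_{t+1}|\ge(1-\kappa_t)k_t-2\Delta/p\ge k_{t+1}.$$
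So both oracles return the indicator vector of $X$.

Let $C$ consist of $\mathbf 1$ and all prescribed answers. On all other queries, let the oracle return an exact minimizer over $C$. It remains to show that the prescribed answers are $(1+\epsilon)$-approximate.

*Reduction to a counting inequality.* Every answer is at most $\mathbf 1$ coordinatewise. By Proposition 2, each $A_j$ is exact among its own answers. So let $\{j,j'\}=\{t,t+1\}$, let $X$ be a prefix of a query prescribed to $A_j$, and let $\Gamma$ be the core of a prescribed answer of $A_{j'}$. By Proposition 2 again, it suffices to prove
$$\psi_j(y)\le(1+\epsilon)\,\psi_{j'}(|\Gamma\setminus X|),\qquad y=k_j-|X\cap H_j|.\tag{6}$$
We may assume $y>0$.

We first show that $|\Gamma\setminus X|\ge py$. If $j=t+1$, then
$$|\Gamma\setminus X|\ge|\Gamma\cap I|-|X\cap I|\ge(1-\kappa_t)pk_t-p|X\cap H_{t+1}|-2\Delta\ge py .$$
If $j=t$, then
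$$|\Gamma\cap I|-|X\cap I|\ge pk_{t+1}-p|X\cap H_t|-2\Delta\ge py-8\Delta .$$
Moreover, $y>0$ implies $|X\cap E|\le2\Delta$, so (5) gives $|\Gamma\cap E|-|X\cap E|\ge8\Delta$. Since $I$ and $E$ are disjoint, again $|\Gamma\setminus X|\ge py$.

In case (i) this proves (6), because $p=1-\epsilon/2\ge1/(1+\epsilon)$. It also proves (6) for a resting step, where $p=1$ and $\psi_t\le\psi_{t+1}\le(1+1/J)\psi_t$.

*A moving step in case (ii).* Here $\psi_t(y)=y$ and $\psi_{t+1}(y)=\max\{y/2,\,y-d/2\}$ for $y\ge 0$. If $j=t+1$, then
$$|\Gamma\cap H_{t+1}|\ge|\Gamma\cap H_t|-|\Gamma\cap E|-d/2\ge(1-\kappa_t)k_t-\Delta-d/2\ge k_{t+1}-d/2 .$$
Thus $|\Gamma\setminus X|\ge y-d/2$. Together with $|\Gamma\setminus X|\ge y/2$, this gives (6).

If $j=t$, then by (5) and $d\le0.02\kappa n$,
$$|\Gamma\cap H_t|\ge k_{t+1}-d/2+|\Gamma\cap E|\ge k_t+d/2 .$$
Thus $|\Gamma\setminus X|\ge y+d/2$, and $\psi_{t+1}(|\Gamma\setminus X|)\ge y$. □

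*Proof of Theorem 4.2.* Add one call, so that the conversion always queries its own input. Draw one random string $\zeta$, independently of the history. Run $t$ is the execution with string $\zeta$, input $s_t$ and oracle $A_t$, cut off after $q+1$ calls. Let $x_t$ be its relaxed solution, with $x_t=0$ if it returns no nonnegative vector. Put $v_t=x_t^\top s_t$.

By Proposition 3, with probability at least $0.9$ the history is good and, for every step $t$, runs $t$ and $t+1$ ask only old-typical and new-typical queries respectively. They then coincide with executions on the instance of Lemma 4.3. These instances do not depend on $\zeta$. So the probability that one of the $2m$ executions violates Definition 2.2 is at most $2m/n\le0.02$.

Suppose that none of these failures occurs. For the relaxation $P$ of the instance of step $t$, we have $x_t\in P$, and so
$$v_{t+1}\le\rho\,\mathrm{val}_P(s_{t+1})\le\rho\,x_t^\top s_{t+1}.\tag{7}$$

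On input $s_t$, stage 2 of $A_t$ raises only dead coordinates. Hence $A_0(s_0)^\top s_0\le k_02^{\ell_0}$ and $A_m(s_m)^\top s_m\ge k_m\ge k_0/2$. The first and last instances now give
$$v_0\le\rho\,\mathrm{opt}(s_0)\le2k_02^{\ell_0},\qquad v_m\ge\frac{\mathrm{opt}(s_m)}{\beta}\ge\frac{k_0}{4\beta}.\tag{8}$$

Define $Z_t=x_t^\top s_{t+1}/v_t$ on the whole probability space. If $v_t=0$, the numerator also vanishes, and we set $Z_t=0$. Since $x_t$ is a function of $(\zeta,\omega_t)$, inequality (4) gives
$$\mathbb E\Big[\prod_tZ_t\Big]\le(1-\gamma/2)^r .$$
By Markov's inequality, $\prod_tZ_t\le4e^{-\gamma r/2}$ with probability at least $3/4$.

So some outcome satisfies this bound together with (7) and (8). In both cases, $\rho^m\le e^{\epsilon r(J+1)/24}\le e^{\gamma r/4}$. Therefore $v_m\le4e^{-\gamma r/4}v_0$, and
$$\beta\ge e^{\gamma r/4}\,2^{-\ell_0}/32 .$$
Finally, $\gamma r/4\ge\gamma/(96\kappa)-1$ and $\ell_0\le\gamma/(250\kappa)+2$. This proves (3). □

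## 5. Concluding Remarks

We determined the cost of making a black-box approximation algorithm relaxation-based, up to logarithmic factors in the exponent. An FPTAS can be converted with arbitrarily small loss. For any fixed $\alpha>1$, the best ratio is $e^{\tilde\Theta(\sqrt n)}$ already for 0/1 decision sets, and a constant ratio needs $2^{\Omega(n)}$ calls. Thus the assumption of [15] cannot be supplied by generic preprocessing. The online algorithms of [8, 11, 12] avoid this barrier because they never commit to one solvable relaxation.

Our relaxations are convex sets with an efficient solver, not polytopes with few constraints, and our lower bound concerns black-box access only. For 0/1 sets with $1/n\ll\epsilon\ll1$, the exponent remains open between $\sqrt{\epsilon n}$ and $\min\{\epsilon n,\sqrt n\}$.

## Appendix

**Proposition 1.** *Let $\Psi$ be measurable and locally bounded, let $G(y)=\mathbb E[\Psi(y+\sigma z)]$, and let $S_v=\sum_iv_iS(z_i)$. Then $G$ is $C^2$, and*
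$$\partial_vG=-\frac{\mathbb E[\Psi(y+\sigma z)S_v]}{\sigma},\qquad\mathbb E[S_v]=0,\qquad\mathbb E[S_v^2]=10.5\,\|v\|^2 .$$
*If $|\Psi|\le M$, then $|\partial_v^2G|\le21M\|v\|^2/\sigma^2$.*

*Proof.* The joint density $F$ of $z$ is $C^2$ and compactly supported, so we may differentiate it under the integral. Inside its support, $\partial_vF=S_vF$ and
$$\partial_v^2F=\Big(S_v^2+\sum_iv_i^2S'(z_i)\Big)F .$$
Here $S(t)=-6t/(1-t^2)$ is odd and decreasing, and
$$\mathbb E[S^2]=\frac{35}{32}\cdot36\int_{-1}^1t^2(1-t^2)\,dt=10.5 .$$
Also $\mathbb E|S'|=\mathbb E[S^2]-\int f''=10.5$. The claims follow from independence. □

The next proposition is the usual greedy argument for polymatroids [6].

**Proposition 2.** *Assume $|H_t|\ge k_t$.*

*(i) If $c$ is an answer of $A_t$ with core $\Gamma$, then $|\Gamma|\ge\tau-1$ and $|\Gamma\cap H_t|\ge k_t$. For every set $X$,*
$$c(\bar X)\ge\max\{\tau-|X|,\ \psi_t(|\Gamma\setminus X|)\}.$$

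*(ii) If $X$ is a prefix of $s$ and $c=A_t(s)$, then*
$$c(\bar X)=\max\{\tau-|X|,\ \psi_t(k_t-|X\cap H_t|)\}.$$

*(iii) If $c(\bar X)\le\alpha\,c'(\bar X)$ for all prefixes $X$ of $s$, then $c^\top s\le\alpha\,c'^\top s$.*

*Proof.* (i) The entries of $c$ are at most $1$ and sum to $\tau$. At most one positive entry lies outside $\Gamma$. On $\Gamma$, all entries are at least $\lambda_t$, and all but at most $d$ equal $1$.

(ii) After stage 1, the weight outside $X$ is $\psi_t(k_t-|X\cap H_t|)$. If stage 2 changes this weight, then $c=1$ on $X$, and the final weight outside $X$ is $\tau-|X|$. By (i), both quantities are lower bounds.

(iii) Let $s_{(1)}\le\dots\le s_{(n)}$ be the sorted losses, let $s_{(0)}=0$, and let $X_j$ be the prefix of size $j$. Every vector $c$ satisfies
$$c^\top s=\sum_{j=0}^{n-1}\big(s_{(j+1)}-s_{(j)}\big)\,c(\bar X_j).\qquad\square$$

**Proposition 3.** *With probability at least $0.9$, the history is good and, for every step $t$, all queries of run $t$ are old-typical and all queries of run $t+1$ are new-typical.*

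*Proof.* The counts in the definition of a good history are binomial. We have $\mathbb E|N_t|\ge0.8n$ and $\mathbb E|H_t|\ge0.09n$, and the expected number of coordinates starting in states $1,\dots,\ell_0$ is at least $10^{-5}n$. The two flow counts have means at most $\gamma n/(10\Lambda)\le\kappa n/400$, while $d/2\ge\kappa n/200$ and $\kappa n\ge a\ln n$. By Chernoff's bound, the history is good with probability $1-o(1)$.

Fix a step $t$ and condition on $(\zeta,\omega_t)$. This fixes all prefixes and cores of run $t$. Independently of one another, the coordinates of $H_t$ belong to $I$ with probability $(1-\kappa_t)p$ and to $E$ with probability $\kappa_t$.

Now condition instead on $(\zeta,\omega_{t+1})$. This fixes all prefixes and cores of run $t+1$, and the coordinates are still independent. By Bayes' rule, a coordinate of $H_{t+1}$ belongs to $I$ with probability $(1-\kappa_t)pw_t/w_{t+1}=p$, whatever its state. A coordinate of $N_{t+1}$ belongs to $E$ with probability
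$$\frac{\kappa_t\Lambda w_t}{\Pr[\text{dead at time }t+1]}\in[0.09\kappa_t,\ \kappa_t].$$

Thus each count in the definition of typicality is a sum of independent indicators with variance at most $(\gamma_t+\kappa_t)n$. By Bernstein's inequality, it differs from its mean by more than $\Delta_t$ with probability at most
$$2\exp\left(-\frac{\Delta_t^2}{2(\gamma_t+\kappa_t)n+\Delta_t}\right)\le2q^{-5}.$$
The last inequality uses $\Delta_t\ge10^{-6}\kappa_tn$ and $\kappa_tn\ge a(\sqrt{\gamma_tnL}+L)$. There are at most $4m(q+1)(n+2)=O(q^3)$ such counts, so a union bound finishes the proof. □
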